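\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exact Asymptotics for Gaussian Process Modeling with Boundary Information on a Polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known boundary values are often imposed on a Gaussian process through $n$ pseudo-observations. The result converges to the process conditioned on the whole boundary, which raises the questions of how many points are needed and where they belong. We answer both for every convex polyhedron in $\R^3$ and every Mat\'ern kernel of non-integer smoothness $\nu$. The smallest excess variance is asymptotic to $Cn^{-2w}$, where $w<1/2$ solves an explicit transcendental equation in $\nu$ and a dihedral angle. We express $C$ as an integral over the edges, and show that optimal designs converge to a distribution carried by the edges alone. For a box and $\nu=3/2$ the rate is about $n^{-0.865}$, against $n^{-5/2}$ for a smooth boundary. For half-integer $\nu$ the exponent tends to zero as an edge flattens, and there is a convex body for which no design converges at any algebraic rate. The lower bound extends to higher dimensions.
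\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian process (GP) that models a physical field on a domain $T$ should respect any values that are prescribed on the boundary. Brown, Kiessler and Nicholson \cite{BKN} construct the GP conditioned on an arbitrary compact set $T_0$, which they call the projected kernel Gaussian process (pkGP). They prove that it is the weak limit of GPs conditioned on increasingly dense pseudo-observations. They ask how many such points one should use and how to distribute them, and they leave rates of convergence open. We study these questions for Dirichlet conditions, $T_0=\partial T$.

As an example, take a temperature field in a three-dimensional container with known wall temperature, and a Mat\'ern prior with $\nu=3/2$. If the wall is smooth, $n$ evenly spread pseudo-observations reproduce the pkGP variance at an interior point to within $O(n^{-5/2})$. One might expect to keep this rate for a box by adding points near the edges. That turns out to be impossible. The best rate for a box is $n^{-2w}$, where $w\approx0.432$ solves
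\[
3\cos\pi w=(1-w^2)\cos(\pi w/2).
\]
For a fine polyhedral approximation of a ball, the exponent is close to zero.

The reason is that the kriging weights of the pkGP are singular along the edges. The strength of the singularity is set by the canonical correlations between two adjacent faces, which can be computed exactly.

\paragraph{Related Work} Steinwart \cite{Steinwart} proves convergence of conditional Gaussian laws in Banach spaces, without rates. The rates in \cite{WTW,WSH} concern observations that eventually determine the whole path. For product kernels and axis-parallel faces, boundary information can be imposed in closed form \cite{DMW,VJC}. The rate $n^{-\nu-1}$ for a smooth surface follows from the doubling argument of \cite{Schaback} and the estimates of \cite{FW}. Johnson \cite{Johnson} showed that boundaries limit the order of kernel approximation in terms of the fill distance, and Wenzel \cite{Wenzel} gives sharp inverse theorems for quasi-uniform points. None of these works determines the error of the best design on a boundary with edges.

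Several of our tools are classical. Mellin analysis at corners is due to Kondrat'ev \cite{Kondratev}; see \cite{Dauge} for polyhedra, and \cite{CS,PS} for boundary integral equations and graded meshes. We use Widman's hole-filling argument \cite{Widman} and Savar\'e's variational difference quotients \cite{Savare,BN}. The existence of the limiting constant follows the pattern of Zador's theorem on quantization \cite{GL}. Limiting densities of optimal designs go back to Sacks and Ylvisaker \cite{SY}. The effect of nearly flat edges is related to Babu\v{s}ka's paradox for polygonal plates \cite{BP}.

\paragraph{Contributions} Let $k_0$ be the covariance of the pkGP and $k_D$ the covariance given a finite design $D\subset T_0$. We measure the error by the excess variance
\[
V_D(t)=k_D(t,t)-k_0(t,t).
\]
This is also the mean squared difference between the two conditional means when the boundary values are drawn from the prior. Our main result, Theorem \ref{thm:main}, states that for a convex polyhedron in $\R^3$ and a measure $\lambda$ on the prediction sites,
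\[
\lim_{n\to\infty}n^{2w}\inf_{|D|\le n}\int V_D\,d\lambda=\Big(\int_E H^{1/(1+2w)}dy\Big)^{1+2w}.
\]
Here $w$ is the smallest of the exponents defined in Lemma \ref{lem:root}, and $E$ is the union of the edges that attain it. The function $H$ measures the singularity of the kriging weights. Asymptotically optimal designs converge to the distribution on $E$ with density proportional to $H^{1/(1+2w)}$. Theorem \ref{thm:lower} gives a lower bound in every dimension $d\ge3$. Corollary \ref{cor:norate} shows that the convergence theorem of \cite{BKN} admits no algebraic rate, even for optimal designs on the boundary of a convex body.

Section \ref{sec:prelim} sets up notation and treats two rays in the plane. Section \ref{sec:general} proves the theorems, Section \ref{sec:compute} evaluates the exponent, and Section \ref{sec:final} concludes. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

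\subsection{Definitions and Overview}

Let $d\ge3$ and $\nu>0$, and put
\[
S=\nu+d/2,\qquad s=S-1/2,\qquad b=S-1.
\]
We assume throughout that $s\notin\mathbb Z$. For $d=3$ this says that $\nu$ is not an integer. After a linear change of variables and a normalization, the Mat\'ern kernel $k$ has Fourier transform $\langle\xi\rangle^{-2S}$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Angles are measured in these variables. The reproducing kernel Hilbert space is the Sobolev space $H^S$.

We write $\|\cdot\|_a$ for the norm of $H^a$, $\|\cdot\|=\|\cdot\|_{-S}$, and $(\cdot,\cdot)$ for the pairing of distributions with functions. Put $L=(1-\Delta)^S$ and $K=L^{-1}$, so that $K\delta_t=k_t$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

For a closed set $Z$, let $\M(Z)$ be the closed span in $H^{-S}$ of the point masses in $Z$. It is the annihilator of $\{f\in H^S:f|_Z=0\}$. Each $F\in H^S$ determines a unique $\omega\in\M(Z)$ with $K\omega=F$ on $Z$, namely the projection of $LF$. For $Z=T_0$ and $F=k_t$ we call it $\omega_t$; these are the kriging weights of the pkGP. By Pythagoras' theorem, $V_D(t)=e_D(\omega_t)^2$, where
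\begin{equation}\label{eq:dual}
e_D(\omega)=\operatorname{dist}(\omega,\M(D))=\sup\{(\omega,f):f|_D=0,\ \|f\|_S\le1\}.
\end{equation}

\begin{definition}
For $0<a\le1$, let $\W^a(Z)$ consist of those $\omega\in\M(Z)$ for which $K\omega=F$ on $Z$ for some $F\in H^{S+a}$. Its norm is the infimum of $\|F\|_{S+a}$. For $a=1$ we write $\W(Z)$ and $|\omega|_Z$.
\end{definition}

For $t\notin T_0$ we may cut $k_t$ off away from $T_0$. Since $k$ is analytic off the origin, $t\mapsto\omega_t\in\W(T_0)$ is real analytic off $T_0$. If $\nu>1$, then $k_t\in H^{S+1}$, and this map is continuous on all of $\R^d$.

\begin{lemma}\label{lem:local}
Let $\chi,\chi'\in C_c^\infty$, with $\chi'=1$ near $\supp\chi$.
\begin{enumerate}
\item[(i)] If $Z$ and $Z'$ coincide near $\supp\chi$, multiplication by $\chi$ is bounded from $\W^a(Z)$ to $\W^a(Z')$.
\item[(ii)] Let $L_\delta=(\delta^2-\Delta)^S$. Uniformly in $0\le\delta\le1$,
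\[
\|L(\chi u)-\chi L_\delta u\|_{1-S}\lesssim\|\chi'u\|_S+\int|u(x)|\langle x\rangle^{-d-2S}dx.
\]
\item[(iii)] If $r_n\to0$ weakly in $H^{-S}$, then $K^{1/2}(\chi r_n)-\chi K^{1/2}r_n\to0$ in $L^2$. Moreover, $\widehat{\chi r_n}\to0$ locally uniformly, with all derivatives.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiplication preserves point masses. On $Z'$ we have $K(\chi\omega)=\chi F+[K,\chi]\omega$, and $[K,\chi]$ has order $-2S-1$.

(ii) The difference equals $[L,\chi]\chi'u+\chi(L-L_\delta)\chi'u-\chi L_\delta(1-\chi')u$. The first two operators have order at most $2S-1$. Off the origin, the kernel of $L_\delta$ is $O(|x|^{-d-2S})$ uniformly in $\delta$.

(iii) The commutator $[K^{1/2},\chi]:H^{-S}\to L^2$ is compact, and the $\chi r_n$ are weakly null with a common compact support.
\end{proof}

We apply (iii) to multiples of residuals. If designs $D_n\subset Z$ become dense in $Z$, then any bounded sequence $r_n\in\M(Z)\ominus\M(D_n)$ is weakly null, because $x\mapsto\delta_x$ is continuous.

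\subsection{Planar Case}

Here we work in $\R^2$, with the same $S$. Let $\Gamma=\Gamma_1\cup\Gamma_2$ be two rays from the origin, whose unit directions $u_1,u_2$ form an angle $\theta\in(0,\pi)$. In the coordinates $\xi_j=\xi\cdot u_j$,
\begin{equation}\label{eq:oblique}
|\xi|^2\sin^2\theta=\xi_1^2-2\xi_1\xi_2\cos\theta+\xi_2^2.
\end{equation}
Let $Y$ be a random variable with density proportional to $(1-2x\cos\theta+x^2)^{-S}$ on $\R$. Define
\begin{equation}\label{eq:symbol}
\begin{gathered}
A(z)=\mathbb E[Y^{b+z};Y>0],\qquad B(z)=\mathbb E[|Y|^{b+z};Y<0],\\
c(z)=A(z)+\frac{\cos\pi b}{\cos\pi z}B(z).
\end{gathered}
\end{equation}
The functions $A$ and $B$ are holomorphic for $|\re z|<S$ and decrease rapidly along vertical lines. The substitution $x\mapsto1/x$ shows that they are even. Since $s\notin\mathbb Z$, we have $\cos\pi b\ne0$. Let $\varepsilon$ be its sign.

\begin{lemma}\label{lem:root}
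There is a unique $w=w(\theta)\in(0,1/2)$ with $c(w)=\varepsilon$. The only zeros of $1-c^2$ in $|\re z|<1/2$ are $\pm w$, and they are simple. Moreover, $\sup_{\tau\in\R}|c(i\tau)|<1$ and $b\pm w\notin\mathbb Z$.
\end{lemma}

\begin{proof}
On the real axis $A+B$ is even and strictly convex, and it equals $1$ at $-b$. Hence
\[
|A(z)|+|B(z)|<1\qquad(|\re z|<b).
\]
This gives the bound on $c(i\tau)$. Also $\varepsilon c(z)\to+\infty$ as $z\uparrow1/2$, so a root $w$ exists.

Put $\zeta=\cos\pi z$. The equation $c(z)=\pm1$ reads $\zeta=h_\pm$, where
\[
h_\pm=\frac{B(z)\cos\pi b}{\pm1-A(z)},\qquad |h_\pm|<|\cos\pi b|\quad\text{for }|\re z|<b.
\]
On the disc $|\zeta|<|\cos\pi b|$, the branch $z=\pi^{-1}\arccos\zeta$ satisfies $0<\re z<\min(1,b)$. This follows from $b>1/2$ and $|\cos(\pi\re z)|\le|\zeta|$. So $h_\pm$ is a holomorphic self-map of the disc, and $h_\pm(0)\ne0$. By the Schwarz lemma it has at most one fixed point, and $h_\pm'\ne1$ there. By conjugation symmetry that point is real, so it has the sign $\pm\varepsilon$.

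A root with $|\re z|<1/2$ has $\re\zeta>0$. This proves uniqueness and simplicity. Finally, $\cos\pi w<|\cos\pi b|$ excludes $b\pm w\in\mathbb Z$.
\end{proof}

Define a distribution $\omega_0$, homogeneous of degree $w-S-1$, by
\[
\widehat{\omega_0}(\xi)=(i\xi_1)^{b-w}-\varepsilon(i\xi_2)^{b-w}.
\]
It consists of the regularized density $r^{w-S}$ on $\Gamma_1$ and $-\varepsilon r^{w-S}$ on $\Gamma_2$, times a nonzero constant. Fix $\sigma\in(w,1/2)$ and a function $\zeta\in C_c^\infty(\R^2)$ equal to one near the origin.

\begin{lemma}\label{lem:plane}
Every $\omega\in\W^\sigma(\Gamma)$ has a unique decomposition $\omega=a\zeta\omega_0+R$ with $a\in\R$ and $R\in H^{\sigma-S}$. Both $|a|$ and $\|R\|_{\sigma-S}$ are bounded by a multiple of the norm of $\omega$ in $\W^\sigma(\Gamma)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:plane}.
\end{proof}

\section{General Results}\label{sec:general}

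\subsection{Construction of the Edge Coefficient}

Write points of $\R^d$ as $(x,y)\in\R^2\times\R^{d-2}$. Let $W=\Gamma\times\R^{d-2}$ be the wedge of angle $\theta$, and call $\{x=0\}$ its axis. Put $\Omega=\omega_0\otimes1$. We use the Besov norm
\[
[\omega]_\beta=\sup_{\Lambda\ge1}\Lambda^{\beta-S}\,\|\widehat\omega\|_{L^2(\Lambda\le\langle\xi\rangle<2\Lambda)}.
\]

\begin{proposition}\label{prop:J}
There is a bounded linear map $J:\W^\sigma(W)\to L^2(\R^{d-2})$ with the following properties.
\begin{enumerate}
\item[(i)] For $\omega\in\W(W)$ we have $[\omega]_w\lesssim|\omega|_W$. If $J\omega=0$, then $[\omega]_\sigma\lesssim|\omega|_W$.
\item[(ii)] Let $\Phi\in C_c^\infty(\R^2)$ satisfy $(\omega_0,\Phi)=1$, and let $\langle h\eta\rangle^S\widehat{\phi_h}(\eta)$ be bounded in $L^2$. Then, uniformly over such families,
\begin{equation}\label{eq:trace}
h^{b-w}\big(\omega,\Phi(x/h)\phi_h(y)\big)-\int J\omega\,\phi_h\,dy\to0\qquad(h\to0).
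\end{equation}
\item[(iii)] For $\chi\in C_c^\infty$ we have $J(\chi\omega)=\chi(0,\cdot)J\omega$. Moreover, $\chi\Omega\in\W(W)$ and $J(\chi\Omega)=\chi(0,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K\omega=F$ on $W$, and take the Fourier transform in $y$. For almost every frequency $\eta$, the slice of $\omega$ lies in $\M(\Gamma)$ and solves the planar problem for $(\langle\eta\rangle^2-\Delta_x)^{-S}$. Rescale $x$ by $\langle\eta\rangle$, apply Lemma \ref{lem:plane}, and integrate in $\eta$. The slice equals
\[
\widehat{J\omega}(\eta)\,\zeta(\langle\eta\rangle x)\,\omega_0(x)
\]
plus the slice of a remainder $R$, and $\|J\omega\|_{\sigma-w}+\|R\|_{\sigma-S}\lesssim\|F\|_{S+\sigma}$. This defines $J$. The transform of $\zeta(\langle\eta\rangle\cdot)\omega_0$ is $O((\langle\eta\rangle+|\xi|)^{b-w})$, which gives (i).

The test function in \eqref{eq:trace} has $H^a$ norm $O(h^{1-a})$ for $0\le a\le S$. So $R$ contributes $O(h^{\sigma-w})$. In the singular part, $\widehat{J\omega}(\eta)$ is multiplied by $(\zeta(h\langle\eta\rangle\cdot)\omega_0,\Phi)$. This factor is $O(\langle h\eta\rangle^S)$ and equals one when $h\langle\eta\rangle$ is small. That proves (ii). Replacing $\chi(x,y)$ by $\chi(0,y)$ in \eqref{eq:trace} costs $O(h^{1-w})$, so the formulas in (iii) follow once we know that $\chi\Omega\in\W(W)$.

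Each face of $W$ carries a part of $\chi\Omega$ that belongs to $H^{-s}$ of its hyperplane, so $\chi\Omega\in\M(W)$. Since $b+w\notin\mathbb Z$, there is a unique $U$ on $\R^2$, homogeneous of degree $b+w$, with $\widehat U=|\xi|^{-2S}\widehat{\omega_0}$ off the origin. It lies in $H^S_{\rm loc}$ and satisfies $L_0U=\omega_0$.

The transform of $r\mapsto U(ru_2)$ is obtained by integrating $\widehat U$ in $\xi_1$. By \eqref{eq:oblique}, its value at $\xi_2=1$ is a positive multiple of
\[
i^{b-w}(A(w)-\varepsilon)+i^{w-b}B(w).
\]
After division by $i^{b+w+1}$, this has imaginary part $(\varepsilon-c(w))\cos\pi w=0$. The transform is therefore a real multiple of $(-i\xi_2)^{-b-w-1}$, which is the transform of a function supported in $r\le0$. So $U=0$ on $\Gamma_2$, and by symmetry on $\Gamma_1$.

Regard $U$ as a function on $\R^d$. Lemma \ref{lem:local}(ii) gives $K(\chi\Omega)-\chi U\in H^{S+1}$, and $\chi U$ vanishes on $W$.
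\end{proof}

By (iii) and Lemma \ref{lem:local}(i), $J\omega$ is defined wherever $T_0$ coincides with a wedge. We write $J_t=J\omega_t$. In the sense of \eqref{eq:trace}, the kriging weight at distance $r$ from the edge is proportional to $J_t(y)r^{w-S}$.

\subsection{A Lower Bound for All Designs}

\begin{theorem}\label{thm:lower}
Let $T\subset\R^d$ be a convex body and $T_0=\partial T$. Suppose that, near some point on the axis of a wedge of angle $\theta$, the set $T_0$ coincides with that wedge. For almost every $t\in T$ there is $c_t>0$ such that
\[
V_D(t)\ge c_t\,n^{-2w(\theta)/(d-2)}\qquad\text{for all }n\ge1\text{ and all }D\subset T_0\text{ with }|D|\le n.
\]
\end{theorem}

\begin{proof}
Fix a nonzero $\phi\ge0$ in $C_c^\infty(\R^{d-2})$, supported near the given point. We first show that $\int J_t\phi\ne0$ for almost every $t\in T$.

For $F\in H^{S+\sigma}$ let $\mathcal J(F)=\int J\omega\,\phi$, where $\omega\in\M(T_0)$ is determined by $F$. This functional is bounded and depends only on $F|_{T_0}$. Taking $\omega=\chi\Omega$, we find $F\in H^{S+1}$ with $\mathcal J(F)\neq0$. Let $\varpi\in\M(T)$ satisfy $K\varpi=F$ on the solid body $T$.

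For $z$ in a fixed closed ball interior to $T$, let $\varpi_{h,z}\in\M(T)$ be the image of $\varpi$ under $t\mapsto(1-h)t+hz$. The Fourier transform shows that $\|\varpi_{h,z}\|^2\le(1+Ch)\|\varpi\|^2$. Hence
\[
\|\varpi_{h,z}-\varpi\|^2=\|\varpi_{h,z}\|^2-\|\varpi\|^2-2(\varpi_{h,z}-\varpi,F)\lesssim h.
\]
Average over $z$ with a smooth probability density $\varphi$. The result $\varpi_h$ is smooth and supported in the interior of $T$, and $\|\varpi_h-\varpi\|\lesssim h^{1/2}$. Also
\[
\nabla\varpi_h=h^{-1}\int(\varpi_{h,z}-\varpi)\nabla\varphi(z)\,dz,
\]
so $\|\varpi_h\|_{1-S}\lesssim h^{-1/2}$. Interpolation gives $\|\varpi_h-\varpi_{h/2}\|_{\sigma-S}\lesssim h^{1/2-\sigma}$. Since $\sigma<1/2$, we get $\varpi_h\to\varpi$ in $H^{\sigma-S}$, and so
\[
0\ne\mathcal J(F)=\lim_{h\to0}\mathcal J(K\varpi_h)=\lim_{h\to0}\int\varpi_h(t)\Big(\int J_t\phi\,dy\Big)dt.
\]
Thus the analytic function $t\mapsto\int J_t\phi$ does not vanish identically in the interior of $T$. Its zeros there form a null set.

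Fix $t$ outside this set. Given $D$ and $h$, cut $\phi$ off within distance $h$ of the $y$-coordinates of $D$. We obtain a function $\phi_h$ that vanishes at those coordinates, with $|\nabla^j\phi_h|\lesssim h^{-j}$ and $\|\phi_h-\phi\|_0^2\lesssim nh^{d-2}$. The function $\Phi(x/h)\phi_h(y)$ vanishes on $D$ and has $H^S$ norm $O(h^{-b})$. By \eqref{eq:dual} and \eqref{eq:trace},
\[
e_D(\omega_t)\gtrsim h^w\Big(\Big|\int J_t\phi\Big|-C_t(nh^{d-2})^{1/2}-o(1)\Big).
\]
Take $h$ to be a small multiple of $n^{-1/(d-2)}$. This proves the claim for large $n$, and monotonicity gives it for all $n$.
\end{proof}

\subsection{Graded Designs}

For the rest of this section $d=3$.

\begin{lemma}\label{lem:wedge}
Fix a compact subset of $W$ and a neighborhood $O$ of it. There are designs $G_n\subset W\cap O$ with $|G_n|\le n$ such that every $\omega\in\W(W)$ supported in that compact set satisfies
\[
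e_{G_n}(\omega)\lesssim n^{-w}|\omega|_W,\qquad\limsup_{n\to\infty}n^we_{G_n}(\omega)\lesssim\|J\omega\|_0.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:wedge}.
\end{proof}

Now let $T$ be a convex polyhedron and $T_0=\partial T$. Let $w$ be the minimum of $w(\theta)$ over its dihedral angles, and let $E$ be the union of the open edges that attain it. The next lemma shows that the vertices do not affect the rate. We do not need to know their singular exponents.

\begin{lemma}\label{lem:poly}
There are designs $G_n\subset T_0$ with $|G_n|\le n$ that become dense in $T_0$ and have the following properties. Let $\omega\in\W(T_0)$ and put $N(\omega)=\limsup n^we_{G_n}(\omega)$.
\begin{enumerate}
\item[(i)] $e_{G_n}(\omega)\lesssim n^{-w}|\omega|_{T_0}$.
\item[(ii)] For each $\delta>0$ there is a smooth $\psi:\R^3\to[0,1]$, independent of $\omega$ and vanishing near the vertices, with $N(\omega-\psi\omega)\le\delta|\omega|_{T_0}$.
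\item[(iii)] If $\omega$ is supported in a fixed compact set containing no vertex, then $N(\omega)\lesssim\|J\omega\|_{L^2(E)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

\subsection{Weak Convergence of Optimal Designs}

The constant is defined on the wedge. For a closed segment $I$ of the axis, a \emph{plateau function} is a function $\chi\in C_c^\infty(\R^3;[0,1])$ equal to one near $I$. Let $e_n(\omega)$ be the infimum of $e_D(\omega)$ over $D\subset W$ with $|D|\le n$. Put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\nu,\theta)=\inf_\chi\,\liminf_{n\to\infty}n^{2w(\theta)}e_n(\chi\Omega)^2,
\end{equation}
where $\chi$ ranges over the plateau functions of a unit segment.

\begin{lemma}\label{lem:cell}
We have $0<\kappa<\infty$. With $w=w(\theta)$, every plateau function of a segment $I$ satisfies
\[
\liminf_{n\to\infty}n^{2w}e_n(\chi\Omega)^2\ge\kappa|I|^{1+2w}.
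\]
For each $\delta>0$, the upper limit is at most $(1+\delta)\kappa|I|^{1+2w}$ if $\supp\chi$ is close enough to $I$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:cell}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T\subset\R^3$ be a convex polyhedron, let $T_0=\partial T$, and let $\nu>0$ not be an integer. Let $\lambda$ be a finite measure on a compact set $T_*\subset T$. If $\nu<1$, assume that $T_*$ does not meet $T_0$. For $y\in E$ on an edge of angle $\theta$, put
\[
H(y)=\kappa(\nu,\theta)\int J_t(y)^2\,\lambda(dt).
\]
Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}n^{2w}\inf_{D\subset T_0,\ |D|\le n}\int V_D\,d\lambda=\Big(\int_EH^{1/(1+2w)}dy\Big)^{1+2w}<\infty.
\end{equation}
The limit is positive unless $\lambda$ is carried by a certain Lebesgue null set, which does not depend on $\lambda$. When it is positive, every sequence of designs $D_n$ with $|D_n|\le n$ that attains it satisfies
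\[
\frac1n\sum_{x\in D_n}\delta_x\ \longrightarrow\ \frac{H^{1/(1+2w)}\,dy|_E}{\int_EH^{1/(1+2w)}dy}\qquad\text{weakly}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that $n^{-1}\sum_{x\in D_n}\delta_x$ converges along a subsequence. Let $p$ be the density of the absolutely continuous part of the limit with respect to length on $E$. We claim that along this subsequence
\begin{equation}\label{eq:liminf}
\liminf n^{2w}e_{D_n}(\omega)^2\ge\int_E\kappa\,(J\omega)^2p^{-2w}dy\qquad(\omega\in\W(T_0)),
\end{equation}
with the convention $0\cdot\infty=0$.

Pass to a subsequence attaining the lower limit. Fix $\delta>0$ and enlarge $D_n$ to $D_n'=D_n\cup G_{\lfloor\delta n\rfloor}$. Along a further subsequence, the counting measures divided by $n$ converge to a measure $P$. Its density on $E$ is $p+p_\delta$, with $\int p_\delta\le\delta$.

Let $E'\subset E$ be a finite union of closed segments. Divide it into short open intervals $I_i$ of equal length on each segment, and let $a_i$ be the mean of $J\omega$ on $I_i$. Choose closed segments $I_i'\subset I_i$, and plateau functions $\chi_i$ for them with small disjoint supports. Put
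\[
\omega^\sharp=\omega+\sum_i\chi_i(a_i\Omega-\omega),
\]
where $\Omega$ refers to the wedge containing $I_i$. By Lemma \ref{lem:poly}(iii),
\begin{equation}\label{eq:mesh}
\limsup n^{2w}e_{D_n'}(\omega-\omega^\sharp)^2\le C_{E'}\,\delta^{-2w}\sum_i\int_{I_i}(J\omega-a_i)^2dy.
\end{equation}

Let $r_n$ be $n^w$ times the residual of $\omega^\sharp$ after projection onto $\M(D_n')$. It is bounded by Lemma \ref{lem:poly}(i), and hence weakly null. Take plateau functions $\chi_i'$ of $I_i'$ supported where $\chi_i=1$. Lemma \ref{lem:local}(iii) gives
\[
\|r_n\|^2\ge\sum_i\|\chi_i'r_n\|^2-o(1).
\]
Now $n^{-w}\chi_i'r_n$ equals $a_i\chi_i'\Omega$ minus a measure on the wedge with at most $n(P(\supp\chi_i')+o(1))$ atoms. Apply Lemma \ref{lem:cell}, and shrink $\supp\chi_i'$ to $I_i'$. This yields
\[
\liminf\|r_n\|^2\ge\sum_i\kappa a_i^2|I_i'|^{1+2w}P(I_i)^{-2w}.
\]

Let $I_i'$ exhaust $I_i$, and then refine the partition. The right side of \eqref{eq:mesh} tends to zero, and $P(I_i)/|I_i|\to p+p_\delta$ almost everywhere. Fatou's lemma gives \eqref{eq:liminf} with $E'$ and $p+p_\delta$ in place of $E$ and $p$. Let $E'$ exhaust $E$, and let $\delta\to0$ along a sequence for which $p_\delta\to0$ almost everywhere. This proves the claim.

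Apply \eqref{eq:liminf} to $\omega_t$. By Fatou's lemma, H\"older's inequality and $\int p\le1$,
\begin{equation}\label{eq:holder}
\liminf n^{2w}\int V_{D_n}d\lambda\ge\int_EHp^{-2w}dy\ge\Big(\int_EH^{1/(1+2w)}dy\Big)^{1+2w}.
\end{equation}
The norms $|\omega_t|_{T_0}$ are bounded on $T_*$, so Lemma \ref{lem:poly}(i) shows that the right side is finite.

\emph{Upper bound.} Fix $\delta>0$. By Lemma \ref{lem:poly}(ii), choose $\psi$ with $N(\omega_t-\psi\omega_t)\le\delta$ on $T_*$. Approximate $\psi J_t$ in $L^2(\lambda\otimes dy)$ by $\sum_ia_i(t)1_{I_i}$. Here the $a_i$ are bounded, and the $I_i$ are disjoint closed segments in a fixed compact part of $E$. Take narrow plateau functions $\chi_i$ and put $\omega_t^\sharp=\sum_ia_i(t)\chi_i\Omega$. By Lemma \ref{lem:poly}(iii), a sufficiently good approximation has
\[
\int N(\omega_t-\omega_t^\sharp)^2d\lambda\lesssim\delta^2.
\]

Let $H_i=\kappa\int a_i^2d\lambda$, and discard the segments with $H_i=0$. Give $\chi_i\Omega$ a nearly optimal design with a fraction $q_i$ of the $n$ points, where $q_i$ is proportional to $H_i^{1/(1+2w)}|I_i|$. Adding $o(n)$ points makes the normalized residuals weakly null. Multiply them by disjointly supported cutoffs equal to one on $\supp\chi_i$, so that the remaining atoms lie in $T_0$. By Lemma \ref{lem:local}(iii), the norms do not increase asymptotically, and the residuals become orthogonal. Lemma \ref{lem:cell} shows that the combined design $D_n$ satisfies
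\[
\limsup n^{2w}\int e_{D_n}(\omega_t^\sharp)^2d\lambda\le(1+\delta)\Big(\sum_iH_i^{1/(1+2w)}|I_i|\Big)^{1+2w}.
\]
As the approximation improves, the last sum tends to $\int_E(\psi^2H)^{1/(1+2w)}dy$.

Now add $G_{\lfloor\delta n\rfloor}$ to the design. By Lemma \ref{lem:poly}(i) and dominated convergence, $\omega_t-\omega_t^\sharp$ contributes $O(\delta^{1-w})n^{-w}$ to the error in $L^2(\lambda)$. Letting $\delta\to0$ proves \eqref{eq:main}.

Positivity follows from Theorem \ref{thm:lower}. If the limit is positive, equality in \eqref{eq:holder} forces $\int p=1$ and $p\propto H^{1/(1+2w)}$. This identifies every subsequential limit of the empirical measures.
\end{proof}

\paragraph{Remarks} Taking $\lambda=\delta_t$ gives the exact asymptotics at almost every site. If $T_*$ has positive volume, Theorem \ref{thm:lower} and Lemma \ref{lem:poly}(i) also show that $\inf_{|D|\le n}\sup_{T_*}V_D$ has exact order $n^{-2w}$.

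The lower bound applies to any predictor that reads the boundary values at only $n$ fixed points, because its prior mean squared error is at least $k_D(t,t)$. This includes the Rayleigh--Ritz method of \cite{BKN} when its integrals are computed with $n$ quadrature nodes.

\section{Computing the Exponent}\label{sec:compute}

\subsection{Boxes}

For $\theta=\pi/2$ the moments in \eqref{eq:symbol} are beta integrals:
\[
A(z)=B(z)=\frac{\Gamma(\frac{S+z}2)\Gamma(\frac{S-z}2)}{2\sqrt\pi\,\Gamma(s)}.
\]
For a box in $\R^3$ this gives the following exponents, rounded to three decimals. The last column is the exponent attained on a smooth surface.

\begin{center}
\begin{tabular}{clcc}
\hline
$\nu$ & Equation for $w$ & $2w$ & $\nu+1$\\
\hline
$1/2$ & $\cos\pi w=w\sin(\pi w/2)$ & $0.836$ & $1.5$\\
$3/2$ & $3\cos\pi w=(1-w^2)\cos(\pi w/2)$ & $0.865$ & $2.5$\\
$5/2$ & $15\cos\pi w=w(4-w^2)\sin(\pi w/2)$ & $0.948$ & $3.5$\\
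\hline
\end{tabular}
\end{center}

Separate length scales along the coordinate axes preserve right angles, so they do not change these values.

\subsection{Nearly Flat Edges}

We have $Y=\cos\theta+Y_0\sin\theta$ in law, where $Y_0$ has density proportional to $(1+x^2)^{-S}$. As $\theta\uparrow\pi$, it follows that $A\to0$ and $B\to1$ uniformly on $[0,1/2]$. Hence $\cos\pi w\to|\cos\pi b|$; that is,
\[
\lim_{\theta\uparrow\pi}w(\theta)=\operatorname{dist}(\nu+d/2,\mathbb Z).
\]
For half-integer $\nu$ in $\R^3$, a single nearly flat edge therefore makes the exponent as small as we please.

\begin{corollary}\label{cor:norate}
There is a convex body $T\subset\R^3$ such that, for every $\nu\in\{1/2,3/2,\dots\}$, almost every $t\in T$ and every $a>0$,
\[
\lim_{n\to\infty}n^a\inf_{D\subset\partial T,\ |D|\le n}V_D(t)=\infty.
\]
\end{corollary}

\begin{proof}
Take the closed convex hull of the origin and the points $(\cos(1/j),\sin(1/j))$, $j\ge1$. Let $T$ be its product with $[0,1]$. It has a sequence of edges whose angles tend to $\pi$. Apply Theorem \ref{thm:lower} to each of them.
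\end{proof}

\section{Conclusions and Future Directions}\label{sec:final}

On a convex polyhedron in $\R^3$, the edges determine the cost of imposing boundary values by pseudo-observations. They fix the exponent and the leading constant, and they attract almost all the points of an optimal design.

Several questions remain. The constant $\kappa$ is characterized by \eqref{eq:kappa}, but we have no closed form for it. We have not treated the case $\nu+(d-1)/2\in\mathbb Z$, in which $c$ has no pole at $1/2$. For $d\ge4$ we prove only the lower bound. A matching upper bound would require control of the singular exponents at faces of codimension three and higher.

\appendix
\section{Additional Proofs}

\subsection{Lemma \ref{lem:plane}}\label{app:plane}

\begin{proof}
Let $\tilde v(z)=\int_0^\infty v(r)r^{-1/2-z}dr$ be the Mellin transform. We use two standard facts, valid for $\sigma<1/2$ \cite{CS,Dauge}. First, extension by zero is bounded on $H^\sigma(\R_+)$. Second, a function $v\in L^2(\R_+)$ belongs to $H^\sigma(\R_+)$ exactly when $\tilde v$ extends holomorphically to $0<\re z<\sigma$ with
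\begin{equation}\label{eq:mellin}
\sup_{0\le a\le\sigma}\int\langle\tau\rangle^{2a}|\tilde v(a+i\tau)|^2d\tau<\infty,
\end{equation}
and this quantity is equivalent to the squared norm.

Let $E_jv$ be the distribution $(1+\partial_r)^sv$ placed along $\Gamma_j$, times a constant. Integrating out the normal frequency and using the Paley--Wiener theorem, we may choose the constant so that $E_j:L^2(\R_+)\to\M(\Gamma_j)$ is unitary. It maps $H^\sigma(\R_+)$ into $H^{\sigma-S}$. Put $M_1=E_2^*E_1$. By reflection, $M_1=E_1^*E_2$ as well. Its form is a constant multiple of
\[
\int m_1(\xi)\,\widehat{v_1}(\xi_1)\overline{\widehat{v_2}(\xi_2)}\,d\xi,\qquad m_1=(1+i\xi_1)^s(1-i\xi_2)^s\langle\xi\rangle^{-2S}.
\]
Define $M_0$ in the same way from $m_0=(i\xi_1)^s(-i\xi_2)^s|\xi|^{-2S}$.

\emph{The symbol of $M_0$.} Split the frequency line into its two halves. By \eqref{eq:oblique}, the form defined by $m_0$ becomes a $2\times2$ Mellin convolution. Its diagonal entries are $A(i\tau)$, and its off-diagonal entries are $e^{\pm i\pi s}B(i\tau)$. On the two halves, the Fourier transform of $r_+^{i\tau-1/2}$ has amplitudes proportional to
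\[
e^{\pi\tau/2-i\pi/4}\quad\text{and}\quad e^{-\pi\tau/2+i\pi/4}.
\]
Compressing the matrix to this vector gives
\[
A(i\tau)+\frac{\cos(\pi s-\pi/2)}{\cosh\pi\tau}B(i\tau)=c(i\tau).
\]
So $M_0$ multiplies $\tilde v$ by $c$. In particular, $\|M_0\|<1$.

\emph{Comparison of $M_1$ and $M_0$.} Since $s>1$, we have $|m_1-m_0|+|\nabla m_1|\lesssim|\xi|^{-2}$ for $|\xi|\ge1$. Also $m_0$ is locally integrable. Thus the difference of their inverse transforms lies in $H^\sigma_{\rm loc}(\R^2)$, and the inverse transform of $m_1$ lies in $H^\sigma$ outside any neighborhood of the origin. For a cutoff $\chi(r)$ equal to one near $0$, it follows that $M_1-\chi M_0\chi$ is Hilbert--Schmidt from $L^2$ to $H^\sigma$.

Consequently the Gram operator of $(v_1,v_2)\mapsto E_1v_1+E_2v_2$ is a compact perturbation of a positive invertible operator. The map has closed range, which must be $\M(\Gamma)$. We may therefore write $\omega=E_1v_1+E_2v_2$ with $\|v_j\|_0\lesssim\|\omega\|$.

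Next, $M_0-\chi M_0\chi=(1-\chi)M_0+\chi M_0(1-\chi)$. The symbol $c$ is holomorphic and rapidly decreasing in $0\le\re z\le\sigma$. Hence $r\partial_rM_0$ is bounded on $L^2$, and $M_0(1-\chi)$ maps $L^2$ to $H^\sigma$ by \eqref{eq:mellin}. So $M_1-M_0$ is bounded from $L^2$ to $H^\sigma$.

\emph{Conclusion.} Let $K\omega=F$ on $\Gamma$. The trace theorem gives $\|E_j^*\omega\|_\sigma\lesssim\|F\|_{S+\sigma}$. Therefore
\[
\|(1\pm M_0)(v_1\pm v_2)\|_\sigma\lesssim\|F\|_{S+\sigma}.
\]
Divide the Mellin transforms by $1\pm c$. By Lemma \ref{lem:root}, $v_1+\varepsilon v_2\in H^\sigma$, while the transform of $v_1-\varepsilon v_2$ has at most a simple pole, at $w$. We remove it by subtracting a multiple of $e^{-r}r^{w-1/2}$, whose transform is $\Gamma(w-z)$. The coefficient and the remainder are bounded by a multiple of $\|F\|_{S+\sigma}$.

Finally, $(1+\partial_r)^s(e^{-r}r_+^{w-1/2})$ is a multiple of $e^{-r}r_+^{w-S}$. Replacing $e^{-r}$ by $\zeta$ changes it by an element of $H^{\sigma-s}(\R)$. The decomposition is unique because $\zeta\omega_0\notin H^{\sigma-S}$.
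\end{proof}

\subsection{Lemma \ref{lem:wedge}}\label{app:wedge}

\begin{proof}
\emph{The mesh.} Fix $\gamma$ with $1/2<\gamma<1-\sigma$. For $\rho=h,2h,4h,\ldots$ up to order one, put $\ell_\rho=h(\rho/h)^\gamma$. Cover a small neighborhood in $W$ of the compact set by balls $Q$, called cells, arranged in layers.

The cells of layer $h$ have radius $2h$ and are centered on the axis at spacing $h$. The cells of layer $\rho>h$ are centered on a face, at a distance between $\rho/4$ and $\rho$ from the axis. Their radius is a small fixed multiple of $\ell_\rho$, so they stay away from the other face. We choose the cells with bounded overlap, and with a subordinate partition of unity $\varphi_Q$ on the covered part of $W$ satisfying $|\nabla^j\varphi_Q|\lesssim\ell_\rho^{-j}$. Layer $\rho$ has $O(h^{-1}(\rho/h)^{1-2\gamma})$ cells, so there are $O(1/h)$ in all.

Up to similarity there are only two sets $W\cap Q$. In each, fix finitely many nodes that determine the polynomials of degree less than $S$ on $W\cap Q$. Let $G_n$ consist of all the nodes, with $h$ a suitable multiple of $1/n$. For the finitely many small $n$, take $G_n=\emptyset$.

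Let $f$ vanish at the nodes, with $\|f\|_S\le1$. Let $a_Q$ be its $H^S(Q)$ seminorm, so that $\sum a_Q^2\lesssim1$. The Bramble--Hilbert lemma \cite{DS} gives a polynomial of degree less than $S$ within $O(a_Q)$ of $f$ in the scaled $H^S(Q)$ norm. This polynomial is small at the nodes. We may therefore replace it by one, $p_Q$, that vanishes on $W\cap Q$. The functions $g_Q=\varphi_Q(f-p_Q)$ satisfy
\[
\|g_Q\|_S\lesssim a_Q,\qquad(\omega,f)=\sum_Q(\omega,g_Q).
\]
By bounded overlap, the sum $g_\rho$ over layer $\rho$ satisfies $\|g_\rho\|_S+\ell_\rho^{-S}\|g_\rho\|_0\lesssim1$.

\emph{General weights.} Let $\beta\in\{w,\sigma\}$ and $[\omega]_\beta+|\omega|_W\le1$. Splitting frequencies at $1/h$ gives $|(\omega,g_h)|\lesssim h^\beta$.

For $\rho>h$, let $K_\rho=(\rho^{-2}-\Delta)^{-S}$, and let $\|\cdot\|_{a,\rho}$ be the Sobolev norm with weight $(\rho^{-2}+|\xi|^2)^{a/2}$. The symbol of $K-K_\rho$ is $O(\langle\xi\rangle^{-2S}\min\{1,(\rho\langle\xi\rangle)^{-2}\})$. Summing over dyadic frequencies gives
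\[
\|K_\rho\omega\|_{S,\rho}\lesssim\rho^\beta,\qquad\|(K-K_\rho)\omega\|_{S+1}\lesssim\rho^{\beta-1}.
\]
On a face, $K_\rho\omega=F-(K-K_\rho)\omega$. Its trace on that face thus has $L^2$ norm $O(\rho^{s+\beta})$ and $H^{s+1}$ seminorm $O(\rho^{\beta-1})$.

Let $\Pi$ be the plane of this face. Let $\psi(x)$ be a cutoff at scale $\rho$ that equals one on its cells in layer $\rho$ and vanishes near the other face and near the rest of $\Pi$. By scaling, $\|[K_\rho,\psi]\omega\|_{S+1,\rho}\lesssim\rho^{\beta-1}$. Since $\psi\omega\in\M(\Pi)$, integrating out the normal frequency gives
\[
\|\psi\omega\|_{1-S,\rho}=C\,\|K_\rho(\psi\omega)|_\Pi\|_{s+1,\rho}\lesssim\rho^{\beta-1}.
\]
As $\|g_\rho\|_{S-1,\rho}\lesssim\ell_\rho$, we conclude that
\begin{equation}\label{eq:rate}
e_{G_n}(\omega)\lesssim\sum_\rho\rho^{\beta-1}\ell_\rho=h^\beta\sum_\rho(\rho/h)^{\beta+\gamma-1}\lesssim n^{-\beta}.
\end{equation}
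With Proposition \ref{prop:J}(i), this proves the first claim.

\emph{The model weights.} Put $\|\chi\|_Q=\max_{j\le S+1}\ell_\rho^j\sup_Q|\nabla^j\chi|$. Use homogeneity for the cells on the axis, and the density $r^{w-S}$ for the others. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cells}
e_D(\chi\Omega)^2\lesssim\sum_Q\|\chi\|_Q^2\,\rho^{2w-2S}\ell_\rho^{2S+1},
\end{equation}
where $D$ consists of the nodes of the cells meeting $\supp\chi$. If $\|\chi\|_Q\lesssim1$, layer $\rho$ contributes $O(h^{2w}(\rho/h)^{2w-2s(1-\gamma)})$, and the last exponent is negative. Dominated convergence over the layers now gives
\[
\limsup n^we_{G_n}(\chi\Omega)\lesssim\|\chi(0,\cdot)\|_0.
\]

For the second claim, mollify $\omega$ in $y$. The mollifications converge in $\W(W)$, so by the first claim we may assume that $J\omega\in C_c^\infty$. Choose $\chi$ supported near the axis with $\chi(0,\cdot)=J\omega$. Then $J(\omega-\chi\Omega)=0$, and \eqref{eq:rate} applies to this difference with $\beta=\sigma>w$.
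\end{proof}

\subsection{Lemma \ref{lem:poly}}\label{app:poly}

\begin{proof}
Near any point other than a vertex, $T_0$ coincides with the wedge of one of its edges. A partition of unity and Lemma \ref{lem:wedge} therefore handle any compact set without vertices. Edges with a larger exponent contribute $o(n^{-w})$.

Place a vertex at the origin, and let $\mathcal C$ be the cone that coincides with $T_0$ near it. After localization, $\omega\in\W(\mathcal C)$ has data $F$ with $\|F\|_{S+1}\lesssim1$. In this proof $x$ ranges over $\R^3$, and $\langle f,g\rangle=(Lf,g)$. Let $\chi=1$ on $|x|\le1$, with support in $|x|\le2$. Put $\chi_j=\chi(2^j\cdot)$, $\psi_0=1-\chi_1$, and $\psi_j=\chi_j-\chi_{j+1}$ for $j\ge1$.

Call $f\in H^S$ \emph{flat} if its derivatives of order less than $\nu$ vanish at $0$. Since $\nu\notin\mathbb Z$, flat functions satisfy $|f(x)|\lesssim|x|^\nu\|f\|_S$ and Hardy's inequality \cite[Appendix A]{Dauge}:
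\begin{equation}\label{eq:hardy}
\sum_j\|\psi_jf\|_S^2\lesssim\|f\|_S^2.
\end{equation}
If $f$ is supported in $\supp\psi_i$ and $g$ in $\supp\chi_j$, with $j\ge i$, then
\begin{equation}\label{eq:ortho}
|\langle f,g\rangle|\lesssim2^{i-j}\|f\|_S\|g\|_S.
\end{equation}
This is clear for $j\le i+2$. For larger $j$, the kernel bound for $L$ gives $|\langle f,g\rangle|\lesssim2^{2iS}\|f\|_0\|g\|_0$, and Poincar\'e's inequality finishes the estimate.

\emph{Decay at the vertex.} The function $u=F-K\omega$ vanishes on $\mathcal C$, and hence so does its Taylor polynomial of degree less than $\nu$. Subtract that polynomial, times $\chi$, from both $u$ and $F$. We may thus assume that $u$ is flat. Put $a_j=\|\psi_ju\|_S$. Since $\chi_iu$ vanishes on $\mathcal C$,
\[
\|\chi_iu\|_S^2=\langle F,\chi_iu\rangle-\sum_{l<i\le j}\langle\psi_lu,\psi_ju\rangle.
\]
The first term is $O(2^{-i}\|\chi_iu\|_S)$. By \eqref{eq:hardy} and \eqref{eq:ortho},
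\[
\sum_{j>i}a_j^2\lesssim4^{-i}+\sum_j2^{-|j-i|}a_j^2.
\]
Let $\alpha=1/m$ for a large integer $m$. Multiply by $4^{\alpha i}$, sum over $1\le i\le i_0$, and write $j'=\min(j,i_0)$. For $j'>m$, the coefficient of $a_j^2$ on the left is at least $m4^{\alpha j'}/4$. On the right it is at most $C4^{\alpha j'}$, with $C$ independent of $m$. Absorb these terms and let $i_0\to\infty$. We obtain
\[
a_j\lesssim2^{-\alpha j},\qquad|u(x)|\lesssim|x|^{\nu+\alpha}.
\]
Since $\omega=L(F-u)$, it follows from \eqref{eq:ortho} that
\begin{equation}\label{eq:tail}
|(\omega,g)|\lesssim2^{-\alpha j}\|g\|_S\qquad\text{if }\supp g\subset\supp\chi_j.
\end{equation}

\emph{Rescaled annuli.} Write $f^j(x)=2^{j\nu}f(2^{-j}x)$, and define $\omega^j$ by $(\omega^j,f^j)=(\omega,f)$. Let $\psi=\chi-\chi_1$ and $\delta=2^{-j}$. Then
\[
\psi\omega^j=-L(\psi u^j)+\big[\psi L_\delta F^j+L(\psi u^j)-\psi L_\delta u^j\big].
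\]
By duality, $\|\psi L_\delta F^j\|_{1-S}\lesssim2^{-j}$. By Lemma \ref{lem:local}(ii), the rest of the bracket is $O(2^{-\alpha j})$ in $H^{1-S}$. As $\psi u^j$ vanishes on $\mathcal C$,
\begin{equation}\label{eq:annulus}
|\psi\omega^j|_{\mathcal C}\lesssim2^{-\alpha j}.
\end{equation}

\emph{The design.} Fix $j_0$ so that the annuli with $j\ge j_0$ lie in the region of localization. Let $j_n=\lfloor\alpha^{-1}\log_2n\rfloor$. For $j_0\le j<j_n$, place a design with $\lfloor n2^{-\alpha j}\rfloor$ points on the unit annulus of $\mathcal C$, as in the first paragraph, and shrink it by $2^{-j}$. Add the set $2^{-j_n}Z$, where $Z\subset\mathcal C$ is a fixed finite set determining the polynomials of degree less than $\nu$ on $\mathcal C$. This uses $O(n)$ points.

Let $f$ vanish on the design, with $\|f\|_S\le1$. Write $f=\chi q+f'$, where $q$ is its Taylor polynomial and $f'$ is flat. The polynomials that vanish on $\mathcal C$ form a subspace graded by degree. Subtracting a function that vanishes on $\mathcal C$, we may assume that $q$ lies in a fixed graded complement.

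The polynomial $q^{j_n}$ is bounded on $Z$, so its coefficients are bounded. Since all degrees are less than $\nu$, the same holds for $q^j$ with $j\le j_n$. With \eqref{eq:hardy} and \eqref{eq:ortho}, this shows that $\|\chi_{j_n}f\|_S\lesssim1$, and that $f^j$ is bounded in $H^S$ near the unit annulus. By \eqref{eq:tail} and \eqref{eq:annulus}, for $j_0\le i\le j_n$,
\[
|(\chi_i\omega,f)|\lesssim\sum_{i\le j<j_n}2^{-\alpha j}(n2^{-\alpha j})^{-w}+2^{-\alpha j_n}\lesssim2^{-\alpha i/2}n^{-w}+n^{-1}.
\]

Combine the designs for all the vertices with the design for the remaining compact part of $T_0$. Replace $n$ by a small multiple of itself. Taking $i=j_0$ gives (i), and taking $i$ large gives (ii). In (iii) only finitely many annuli are involved, and the second estimate of Lemma \ref{lem:wedge} applies to each.
\end{proof}

\subsection{Lemma \ref{lem:cell}}\label{app:cell}

\begin{proof}
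Lemma \ref{lem:wedge} shows that $\kappa$ is finite. For positivity, use the test functions from the proof of Theorem \ref{thm:lower}, with $\phi$ supported inside the unit segment. For small $h$ they are supported where $\chi=1$, so the resulting bound does not depend on $\chi$.

\emph{Scaling.} Add $o(n)$ points to nearly optimal designs so that they become dense in $W$, and multiply the normalized residuals by a cutoff equal to one on $\supp\chi$. By Lemma \ref{lem:local}(iii), we may assume that these residuals are weakly null with a common compact support. Their transforms then tend to zero locally, so their norms are asymptotically homogeneous under a fixed dilation. Since $\Omega$ has degree $w-S-1$, dilating $\chi$ by $\ell$ multiplies the lower and upper limits of $n^{2w}e_n(\chi\Omega)^2$ by $\ell^{1+2w}$. This proves the lower bound and reduces the upper bound to $|I|=1$.

\emph{Repeating one good design.} Fix $\kappa'>\kappa$ and a plateau function whose lower limit is less than $\kappa'$. For small $\delta$, it equals one within distance $3\delta$ of $I$. Let $\chi_\delta$ be a plateau function that equals one within $\delta$ of $I$, is supported within $2\delta$, and satisfies $|\nabla^j\chi_\delta|\lesssim\delta^{-j}$. Multiply the residuals by $\chi_\delta$. Along a sequence $m\to\infty$ we obtain measures $\vartheta_m$ with at most $m+o(m)$ atoms such that
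\[
r_m=m^w(\chi_\delta\Omega-\vartheta_m)
\]
is weakly null, is supported within $2\delta$ of $I$, and has $\limsup\|r_m\|^2<\kappa'$.

The moments of $r_m$ tend to zero, and $r_m$ annihilates the polynomials that vanish on $W$. By adding finitely many fixed atoms with coefficients $o(1)$, we can make all its moments of degree at most $S+2$ vanish. Then $g_m=(-\Delta)^{-S/2}r_m$ satisfies $\limsup\|g_m\|_0^2<\kappa'$. Taylor expansion of the Riesz kernel gives $|g_m(t)|\le o(1)\langle t\rangle^{-4}$ at distance more than $3\delta$ from $I$.

Fix a large $m$. For every $q$, the sum of $q$ translates of $g_m$ along the axis, at spacing $1+6\delta$, has squared $L^2$ norm at most $q\kappa'$. Indeed, the main parts have disjoint supports, and the tails have total squared norm $o(1)q$. Shrink this chain by the factor $q(1+6\delta)$ so that it lies along $I$, and let $\chi_*$ be the sum of the resulting copies of $\chi_\delta$. The homogeneous norm dominates $\|\cdot\|$. So $\chi_*\Omega$ is approximated by at most $(1+\delta)qm$ atoms, with squared error at most $\kappa'(qm)^{-2w}$.

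\emph{Filling the gaps.} Let $\chi$ be any plateau function supported within $\delta$ of $I$. Apply \eqref{eq:cells} to $\chi-\chi_*$, with $h=1/(qm)$ and $q$ large. The cells meeting $\supp\chi_*$ have size $O(m^{\gamma-1}/q)$, which is at most $\delta/q$ for large $m$. Hence $\|\chi-\chi_*\|_Q\lesssim1$ on all cells.

Within distance $\delta/(2q)$ of the axis, $\chi-\chi_*$ vanishes except over $q+1$ intervals of total length $O(\delta)$. The layers farther out account for a fraction $O((\delta m)^{-a})$, for some $a>0$, of both the number of cells and the bound \eqref{eq:cells}. For large $m$ this fraction is at most $\delta$. Thus $(\chi-\chi_*)\Omega$ is approximated by $O(\delta qm)$ atoms, with squared error $O(\delta(qm)^{-2w})$.

Since $m$ is fixed and $q$ runs through all large integers,
\[
\limsup_{n\to\infty}n^{2w}e_n(\chi\Omega)^2\le(1+C\delta)^{2w}\big(\sqrt{\kappa'}+C\sqrt\delta\big)^2.
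\]
Taking $\kappa'$ close to $\kappa$, and then $\delta$ small, completes the proof.
\end{proof}

\end{document}
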